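# THE EXACT EXPONENT OF LOGARITHMIC STABILITY IN THE CAUCHY PROBLEM FOR THE LAPLACE EQUATION ON CONVEX POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a harmonic function on a convex polyhedron be bounded in $H^m$, and let its Cauchy data be known with error $\delta$ on a part of the boundary satisfying a corkscrew condition. We prove that the best possible accuracy in $H^s$, $0\le s<m$, is $(\log 1/\delta)^{-\kappa(m-s)+o(1)}$, and we identify $\kappa$ in every dimension. It is determined by the tangent cones at the unobserved boundary points, through the critical degree of negative homogeneous plurisubharmonic functions on a part of the complex null cone. The same quantity gives the critical order of decay of bounded harmonic functions in any convex cone. It also gives the optimal convergence exponent of the Tikhonov regularized Dirichlet control method. For a cube with an unobserved vertex we show that $0.391<\kappa<0.488$, whereas the corner of a square gives $1/2$. In particular, some nonzero bounded harmonic function in an octant decays faster than every Gaussian along all interior rays.

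*2020 Mathematics Subject Classification.* Primary: 35R25, 31B05; Secondary: 32U05, 49J20, 65N21.

*Key words and phrases.* Cauchy problem, logarithmic stability, convex polyhedron, Tikhonov regularization, plurisubharmonic function.

## 1. Introduction

In corrosion detection and related applications, a potential has to be recovered throughout a body from measurements on one part of its surface. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded convex domain with boundary $\Gamma$. Let $\Gamma_1\ne\Gamma$ be a closed subset with nonempty relative interior, and put $\Gamma_2=\overline{\Gamma\setminus\Gamma_1}$. The model problem is

$$\Delta y=0\ \text{ in }\Omega,\qquad y=g_D,\quad \partial_ny=g_N\ \text{ on }\Gamma_1.\tag{1}$$

Chang, Gong, Sun and Yan [5] take $u=y|_{\Gamma_2}\in L^2(\Gamma_2)$ as a control and minimize

$$J^\epsilon(y,u)=\frac12\int_{\Gamma_1}(y-g_D)^2ds+\frac\epsilon2\int_{\Gamma_2}u^2ds\tag{2}$$

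over very weak solutions with Neumann data $g_N$. They prove convergence as $\epsilon\to0$ and analyze a finite element method on convex polygons and polyhedra. They obtain no rate in $\epsilon$, and they point to the choice of this parameter as a difficult question. This leads us to ask what accuracy can be attained at all on such a domain.

The global stability of (1) is logarithmic [1, 6], and this type of modulus cannot be improved in general [1, 13]. The power of the logarithm is known, up to the endpoint, in smooth and $C^{1,1}$ domains [2, 15]. In the plane, corners can be handled by harmonic measure; see [1]. The closest earlier work is that of Bourgeois and Dardé [3], who obtain an explicit power in Lipschitz domains from chains of balls in an interior cone. Circular cylinders and cones admit special Phragmén–Lindelöf theorems and Carleman formulas [8, 16], and optimal interior rates are studied in [4]. To our knowledge, the exact power at a general vertex in three dimensions has not been identified, even for a cube.

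In this paper we identify it. For a convex cone $K$ with dual cone $K^*$, set

$$Z(K)=\{\zeta\in\mathbb C^d:\ \zeta_1^2+\dots+\zeta_d^2=0,\ \operatorname{Re}\zeta\in K^*\}.$$

Let $a(K)$ be the supremum of the degrees of continuous negative homogeneous plurisubharmonic functions near $Z(K)\setminus\{0\}$. With $K_p$ the tangent cone of $\Omega$ at $p$, define

$$\kappa(K)=1-\frac1{a(K)},\qquad \kappa=\inf_{p\in\Gamma\setminus\Gamma_1}\kappa(K_p).\tag{3}$$

We use either of the following assumptions.

* **(A)** $\Omega$ is a convex polyhedron, and there is $c>0$ such that, for all $z\in\Gamma_1$ and $0<r\le\operatorname{diam}\Omega$, some ball of radius $cr$ centered in $\Gamma\cap B(z,r)$ is disjoint from $\Gamma_2$. For instance, $\Gamma_1$ may be a union of facets.
* **(B)** $\Omega$ is any bounded convex domain, and $\kappa=\inf_{p\in\Gamma}\kappa(K_p)$.

Under (A) or (B), the worst $H^s(\Omega)$ error permitted by data error $\delta$ and a unit bound in $H^m(\Omega)$ is

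$$\mathcal E_{s,m}(\delta)=\Big(\log\frac1\delta\Big)^{-\kappa(m-s)+o(1)}\quad\text{as }\delta\to0,\qquad 0\le s<m.\tag{4}$$

Moreover, $1/\kappa(K)$ is the critical order of decay of bounded harmonic functions in $K$.

Two elementary candidates for $\pi\kappa(K)$ are the aperture of the largest inscribed circular cone and the opening of the narrowest wedge containing $K$. They are lower and upper bounds, and both are strict for the octant. We bound the octant constant but do not find it in closed form. We do not treat the endpoint power in (4), variable coefficients or nonconvex domains.

The proofs use two classical ideas. One is the representation of solutions on convex sets by exponentials (Ehrenpreis [7]). The other is the reduction of a PDE question to plurisubharmonic functions on the characteristic variety (Hörmander [10]).

Section 2 reformulates the problem on the null cone. Sections 3 and 4 prove the two halves of (4) and the theorem on cones. Section 5 treats the control problem (2), and Section 6 contains the examples.

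**Some notations.** We write $\|\cdot\|_{s,\Omega}$ for the norm of $H^s(\Omega)$ and $\|\cdot\|_{0,\Gamma}$ for that of $L^2(\Gamma)$. The product $\zeta\cdot x$ is bilinear, and $V=\{\zeta\in\mathbb C^d:\zeta\cdot\zeta=0\}$. On $V$, the vectors $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ are orthogonal and have length $|\zeta|/\sqrt2$. The open $t$-neighborhood of a set $Q$ is $Q^t$, and $B_r=B(0,r)$. We abbreviate plurisubharmonic to psh. The positive constants $c$ and $C$ may change from line to line.

## 2. Problem reformulation

A harmonic function $y\in L^2(\Omega)$ has Cauchy data $(g_D,g_N)\in L^2(\Gamma_1)^2$ in the very weak sense if

$$\int_\Omega y\,\Delta w\,dx=\int_{\Gamma_1}(g_D\,\partial_nw-g_Nw)\,ds\qquad\forall\,w\in C_c^\infty(\mathbb R^d\setminus\Gamma_2).\tag{5}$$

The modulus in (4) is the following supremum over such functions:

$$\mathcal E_{s,m}(\delta)=\sup\big\{\|y\|_{s,\Omega}:\ \|y\|_{m,\Omega}\le1,\ \|g_D\|_{0,\Gamma_1}+\|g_N\|_{0,\Gamma_1}\le\delta\big\}.$$

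By a *cone* we mean a closed convex cone $K\ne\mathbb R^d$ with vertex $0$ and nonempty interior. Its dual is $K^*=\{\xi:\xi\cdot x\ge0\ \forall x\in K\}$. The tangent cone $K_p$ is the closure of $\bigcup_{R>0}R(\Omega-p)$. We have

$$\operatorname{Re}\zeta\cdot x\ge\tfrac12|\zeta|\operatorname{dist}(x,\partial K),\qquad \zeta\in Z(K),\ x\in K.\tag{6}$$

For each cone we fix a unit vector $\omega\in\operatorname{int}K$ and put $\ell(\zeta)=\operatorname{Re}\zeta\cdot\omega$. By (6), $\ell$ is comparable to $|\zeta|$ on $Z(K)$.

**Definition 2.1.** A number $a>1$ is *admissible* for $K$ if some open conic neighborhood of $Z(K)\setminus\{0\}$ in $\mathbb C^d\setminus\{0\}$ carries a continuous psh function $\psi<0$ with $\psi(t\zeta)=t^a\psi(\zeta)$ for $t>0$. The supremum of the admissible numbers is $a(K)$.

Replacing $\psi$ by $-(-\psi)^\theta$, $0<\theta<1$, shows that every $a\in(1,a(K))$ is admissible. The next lemma shows that $1<a(K)\le\infty$.

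**Lemma 2.2.** *Suppose that $K^*$ lies in a circular cone of half-angle $\gamma<\pi/2$ and contains two vectors forming an angle $\beta$. Then*

$$1-\frac{2\gamma}\pi\le\kappa(K)\le1-\frac\beta\pi.$$

*Proof.* Take $\omega$ to be the axis of the circular cone. Let $\zeta=X+iY\in Z(K)$ with $|X|=1$. Then $X\cdot\omega\ge\cos\gamma$. Since $X$ and $Y$ are orthonormal, $|Y\cdot\omega|\le\sin\gamma$. Thus $|\arg(\zeta\cdot\omega)|\le\gamma$, and $\psi=-\operatorname{Re}[(\zeta\cdot\omega)^a]$ shows that every $a\in(1,\pi/2\gamma)$ is admissible.

If $\beta>0$, there are orthonormal vectors $e_1,e_2$ such that $z(e_1-ie_2)\in Z(K)$ for $0\le\arg z\le\beta$. An admissible $a$ gives a subharmonic function $\phi\le-c|z|^a$ on this sector. If $a>\pi/\beta$, the maximum principle yields $\phi+M\operatorname{Im}z^{\pi/\beta}\le0$ for every $M>0$, which is impossible. $\square$

For a compact convex set $Q$, put $E_Q(\zeta)=\max_{x\in Q}|e^{-\zeta\cdot x}|$. The following lemma reduces stability to the construction of one entire function.

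**Lemma 2.3.** *Let $Q_1\subset Q_0$ be nonempty compact convex sets with $0\in Q_0$. Let $0<t\le1$, and let $v$ be bounded and harmonic in $Q_0^t$. If an entire function $G$ satisfies $|1-G|\le M_0E_{Q_0}$ and $|G|\le M_1E_{Q_1}$ on $V$, then*

$$|v(0)|\le Ct^{-d}\Big(M_0\sup_{Q_0^t}|v|+M_1\sup_{Q_1^t}|v|\Big),$$

*where $C$ depends only on $d$ and an upper bound for $\operatorname{diam}Q_0$.*

*Proof.* We first find measures $\nu_j$ on $V$, $j=0,1$, such that

$$v(x)=\int e^{-\zeta\cdot x}d\nu_j\ \text{ in }Q_j^{t/4},\qquad \int E_{Q_j}e^{t|\operatorname{Re}\zeta|/4}\,d|\nu_j|\le Ct^{-d}\sup_{Q_j^t}|v|.\tag{7}$$

Let $d\ge3$. Choose a cutoff $\chi$ equal to $1$ on $Q_j^{t/2}$ and supported in $Q_j^{3t/4}$, with derivatives of order $k$ bounded by $Ct^{-k}$. Then $\chi v=\mathcal N*f$, where $\mathcal N$ is the Newtonian kernel and $f=-\Delta(\chi v)$. Interior estimates give $\|f\|_{L^1}\le Ct^{-2}\sup_{Q_j^t}|v|$.

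For $z\in\operatorname{supp}f$, let $\mathbf n$ be the unit vector pointing from $z$ to its nearest point in $Q_j$. Then $\mathbf n\cdot(x-z)\ge t/2$ on $Q_j$. Whenever $\mathbf n\cdot(x-z)>0$, Fourier transformation in $\mathbf n^\perp$ gives

$$\mathcal N(x-z)=\frac1{2(2\pi)^{d-1}}\int_{\mathbf n^\perp}e^{-(|\xi|\mathbf n+i\xi)\cdot(x-z)}\frac{d\xi}{|\xi|}.$$

Here $|\xi|\mathbf n+i\xi\in V$, and $\int_{\mathbf n^\perp}e^{-t|\xi|/4}|\xi|^{-1}d\xi=Ct^{2-d}$. Integration against $f(z)\,dz$ proves (7).

If $d=2$, write $v=\operatorname{Re}F$ with $F$ holomorphic and $|F|\le Ct^{-1}\sup_{Q_j^t}|v|$ on $Q_j^{3t/4}$. Then (7) follows from Cauchy's formula on $\partial Q_j^{t/2}$ and the identity $(x-z)^{-1}=\bar{\mathbf n}\int_0^\infty e^{-\xi\bar{\mathbf n}(x-z)}d\xi$.

Now fix $x_1\in Q_1$ and set

$$g_j(z)=\int G(z\zeta)\,e^{-(1-z)\zeta\cdot x_1}\,d\nu_j(\zeta).$$

By convexity, the integrand is bounded by $M_1E_{Q_1}(\zeta)\exp(C|\zeta|\operatorname{dist}(z,[0,1]))$. Hence both $g_j$ are holomorphic near $[0,1]$. Each derivative at $0$ has the form $\int P(\zeta)e^{-\zeta\cdot x_1}d\nu_j=P(-\partial)v(x_1)$, with a polynomial $P$ independent of $j$. Therefore $g_0(1)=g_1(1)$, so that

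$$v(0)=\int(1-G)\,d\nu_0+\int G\,d\nu_1.$$

The estimate follows from (7). $\square$

## 3. The stability estimate

We begin with propagation of smallness toward the vertex of a cone.

**Theorem 3.1.** *Let $K$ be a cone and $\rho>1/\kappa(K)$. There are a compact set $Q\subset B_1\cap\operatorname{int}K$ and constants $c,C>0$, $t_0\in(0,1/2)$ with the following property. If $0<t\le t_0$, $v$ is harmonic with $|v|\le1$ in $(K\cap\overline B_1)^t$, and $|v|\le\delta<1$ on $Q$, then*

$$|v(0)|\le Ct^{-3d-1}\delta^{\,ct^\rho}.\tag{8}$$

*Proof.* The number $a=\rho/(\rho-1)$ is admissible. Let $\psi$ be a corresponding function.

*Step 1: a global weight.* Define

$$D(\zeta)=\max_{x\in K\cap\overline B_1}(-\operatorname{Re}\zeta\cdot x),\qquad q(\zeta)=D(\zeta)+|\zeta\cdot\zeta|^{1/2}.$$

The function $q\ge0$ is psh and homogeneous of degree one. It vanishes exactly on $Z(K)$, and $-\ell\le q$. For large $L$, the set $\{Lq\le2\ell\}\setminus\{0\}$ lies in the domain of $\psi$, and $-\psi$ is comparable to $|\zeta|^a$ there.

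Set $\phi=\max(\psi,Lq-\ell)$ on this set and $\phi=Lq-\ell$ elsewhere. The open sets $\{Lq<2\ell\}$ and $\{Lq>\ell\}$ cover $\mathbb C^d\setminus\{0\}$, and $\phi=Lq-\ell$ on the second. Thus $\phi$ is psh off the origin. It is continuous, so it is psh on $\mathbb C^d$. Since $a>1$, there is $C_1\ge1$ such that

$$-C_1|\zeta|^a\le\phi\le\min\big\{(L+1)q,\ C_1-\ell+Lq\big\}.\tag{9}$$

*Step 2: the entire function.* Let $\sigma=c_1t^{\rho-1}$, where $c_1\le1/2$ is so small that $C_1(2\sigma)^a\le t\sigma/2$. The choice is independent of $t$ because $(\rho-1)(a-1)=1$. For $\lambda>0$, put $N=\lambda\sigma$ and

$$\Phi(\zeta)=\lambda\phi(\zeta/\lambda)+t|\zeta|-tN/2.$$

By (9), $\Phi\ge0$ for $N\le|\zeta|\le2N$. Moreover, $\Phi$ is bounded above by each of

$$\Phi_0=(L+1)q+t|\zeta|-tN/2,\qquad \Phi_1=C_1\lambda-\ell+Lq+t|\zeta|.$$

Choose a smooth $0\le\chi\le1$, equal to $1$ for $|\zeta|\le N$ and to $0$ for $|\zeta|\ge2N$, with $|\bar\partial\chi|\le C/N$. Then $1-\chi\le e^{\Phi_0}$ and $\chi\le e^{\Phi_1}$. Hörmander's theorem [11, Theorem 4.4.2], valid for every psh weight on $\mathbb C^d$, gives a solution of $\bar\partial w=\bar\partial\chi$ with

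$$\int|w|^2e^{-2\Phi}(1+|\zeta|^2)^{-2}\le\int|\bar\partial\chi|^2e^{-2\Phi}\le CN^{2d-2}.$$

Thus $G=\chi-w$ is entire.

For $\zeta\in V$, each $\Phi_j$ varies by at most $C$ on the ball with center $\zeta$ and radius $(1+|\zeta|)^{-1}$. The mean value inequality on this ball gives $|1-G|\le Pe^{\Phi_0}$ and $|G|\le Pe^{\Phi_1}$ at $\zeta$, where

$$P=C(1+N)^{d-1}(1+|\zeta|)^{d+2}\le Ct^{-2d-1}e^{tN/4+t|\zeta|}.$$

*Step 3: conclusion.* On $V$ we have $q=D$ and $2|\zeta|\le3|\operatorname{Re}\zeta|$. Hence $G$ satisfies the hypotheses of Lemma 2.3 with

$$Q_0=(K\cap\overline B_{L+1})+\overline B_{3t},\qquad Q_1=\omega+(K\cap\overline B_L)+\overline B_{3t},$$

$$M_0=Ct^{-2d-1}e^{-c_1\lambda t^\rho/4},\qquad M_1=Ct^{-2d-1}e^{(C_1+1)\lambda}.$$

Take $\lambda=(C_1+2)^{-1}\log(1/\delta)$. We obtain (8) for functions bounded by $1$ on $Q_0^t$ and by $\delta$ on $Q_1^t$. For small $t$, the sets $Q_1^t$ lie in a fixed compact subset of $B_{L+2}\cap\operatorname{int}K$. A dilation by $(L+2)^{-1}$, with $t$ replaced by a fixed multiple, completes the proof. $\square$

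The data enter through a standard local estimate, whose proof follows the scheme of [1]. We use the following result [14, Theorem 1.1]. Given a domain $O$, a nonempty subdomain $O_0$ and a compact set $S\subset O$, there is $\alpha\in(0,1]$ such that all harmonic $v$ satisfy

$$\sup_S|v|\le\big(\sup_{O_0}|v|\big)^\alpha\big(\sup_O|v|\big)^{1-\alpha}.\tag{10}$$

From now on $b(x)=\operatorname{dist}(x,\Gamma)$.

**Lemma 3.2.** *Let $y$ be harmonic with $\|y\|_{0,\Omega}\le1$ and Cauchy data of norm at most $\delta<1$. Let $B$ be a ball of radius $r\le\operatorname{diam}\Omega$, centered on $\Gamma$ and disjoint from $\Gamma_2$. For every $A\ge1$ there are $C,\alpha>0$, depending only on $A$ and $\Omega$, such that*

$$|y(x)|\le Cr^{-d/2}\delta^\alpha\qquad\text{if }x\in\Omega,\ b(x)\ge r/A,\ \operatorname{dist}(x,B)\le Ar.$$

*Proof.* Extend $y$ by zero. By the trace theorem, the right side of (5) defines a distribution $S$, supported on $\Gamma_1$, with $H^{-2}(\mathbb R^d)$ norm at most $C\delta$. Convolution with the fundamental solution gives $z$ with $\Delta z=S$ and $\|z\|_{L^2(\Omega\cup B)}\le C\delta$.

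The function $y-z$ is harmonic in $\Omega\cup B$. Its $L^2$ norm is at most $C$ there and at most $C\delta$ on $B\setminus\overline\Omega$. Since $\Omega$ is Lipschitz, a chain of boundedly many balls of radius comparable to $r$ joins $B\setminus\overline\Omega$ to $x$ inside $\Omega\cup B$. Interior estimates and (10), applied to concentric balls along the chain, bound $y-z$ at $x$. Finally, $z$ is harmonic in $\Omega$, so $|z(x)|\le Cr^{-d/2}\delta$. $\square$

**Theorem 3.3.** *Assume* (A) *or* (B). *For $0\le s<m$ and $\mu<\kappa(m-s)$,*

$$\mathcal E_{s,m}(\delta)\le C(\log1/\delta)^{-\mu},\qquad0<\delta\le1/2.$$

*Proof.* Let $y$ be as in the definition of $\mathcal E_{s,m}(\delta)$, and fix $\rho>1/\kappa$. We first prove

$$|y(x)|\le Cb(x)^{-C}\delta^{\,cb(x)^\rho},\qquad x\in\Omega.\tag{11}$$

We use throughout the interior bound $|y|\le Cb^{-d/2}$.

*Case* (A). Let $d_i(x)$ be the distance to the hyperplane of the $i$th facet. Put $r=\operatorname{dist}(x,\Gamma_1)$ and $I=\{i:d_i(x)\le\eta r\}$, where $\eta$ is a small constant depending on $\Omega$. There are finitely many tangent cones, so the constants of Theorem 3.1 can be taken uniform over $p\in\Gamma\setminus\Gamma_1$.

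If $b(x)\ge t_0\eta r$, then (11) follows from (A) and Lemma 3.2. Assume therefore that $b(x)<t_0\eta r$, so that $I\ne\emptyset$.

Write $x$ as a convex combination of the vertices. The total weight of the vertices that do not lie on all the facets in $I$ is at most $C\sum_{i\in I}d_i(x)\le C\eta r$. For small $\eta$, these facets therefore have a common point $p$ with $|p-x|<r$. In particular, $p\in\Gamma\setminus\Gamma_1$. Their inward normals belong to $K_p^*$, and hence

$$b(x+w)\ge\min\{b(x)+\operatorname{dist}(w,\partial K_p),\ \eta r/2\},\qquad w\in K_p,\ |w|\le\eta r/2.$$

Set $t=b(x)/(\eta r)$ and $v(w)=c\,b(x)^{d/2}y(x+\eta rw/2)$. Then $v$ is harmonic and bounded by $1$ on $(K_p\cap\overline B_1)^t$. The points of $x+\eta rQ/2$ have distance at least $cr$ from $\Gamma$ and at most $2r$ from $\Gamma_1$. By (A) and Lemma 3.2, $|v|\le\delta^\alpha$ on $Q$. Since $t\ge cb(x)$, Theorem 3.1 gives (11).

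*Case* (B). Fix $p\in\Gamma$, and let $K'$ be the dual of the convex cone $\{\xi:\operatorname{dist}(\xi,K_p^*)\le\eta\,\xi\cdot\omega\}$. Then $K'\setminus\{0\}\subset\operatorname{int}K_p$. A function $\psi$ from Definition 2.1 for $K_p$ also serves for $K'$ when $\eta$ is small. We may thus arrange that $\kappa(K')>1/\rho$.

By compactness, there is $r>0$ such that $x+rw\in\Omega$ and $b(x+rw)\ge c$ for all unit $w\in K'$ and all $x\in\Omega$ near $p$. Concavity of $b$ gives

$$b(x+rw)\ge(1-|w|)b(x)+c|w|,\qquad w\in K'\cap\overline B_1.$$

In particular, $x+rQ$ stays in a fixed compact subset of $\Omega$, where Lemma 3.2 applies. Theorem 3.1 with $t=cb(x)$ proves (11) near $p$. A finite covering of $\Gamma$, together with Lemma 3.2 on the remaining compact set, proves it everywhere.

*The boundary layer.* Let $\rho_1>\rho$ and $t=(\log1/\delta)^{-1/\rho_1}$. On $\{b\ge t\}$, (11) gives

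$$|y|\le Ct^{-C}\exp(-ct^{\rho-\rho_1})\le Ct^m.$$

Put $\sigma=\min(m/2,1/4)$. Hardy's inequality $\|b^{-\sigma}y\|_{0,\Omega}\le C\|y\|_{\sigma,\Omega}$ holds in Lipschitz domains for $0<\sigma<1/2$ [9, §1.4.4]. Together with interpolation, it yields

$$\|y\|_{0,\Omega}\le Ct^m+Ct^\sigma\|y\|_{0,\Omega}^{1-\sigma/m}.$$

Thus $\|y\|_{0,\Omega}\le Ct^m$, and a second interpolation gives $\|y\|_{s,\Omega}\le Ct^{m-s}$. Since $\rho_1$ can be arbitrarily close to $1/\kappa$, the theorem follows. $\square$

## 4. Optimality of the exponent

We now show that every degree above $a(K)$ produces rapidly decaying harmonic functions. The proof is by duality: an obstruction to their existence would make that degree admissible.

**Lemma 4.1.** *Let $K$ be a cone and $a>a(K)$. There is $\lambda\ge1$ such that, for every integer $n\ge1$ and every $\tau\ge1$, there are a unit vector $\zeta_0\in Z(K)$ and a complex-valued harmonic function $v$ on $\mathbb R^d$ with*

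$$|\partial^\alpha(v(x)-e^{-\zeta_0\cdot x})|\le2^{(n+1)|\alpha|}e^{-\tau},\tag{12}$$

$$|\partial^\alpha v(x)|\le2^{(n+1)|\alpha|}\exp\big(\lambda\tau2^{ka}-2^{k-1}\operatorname{dist}(x,\partial K)\big)\tag{13}$$

*for all $x\in K$, all multi-indices $\alpha$ and $1\le k\le n$.*

*Proof.* Fix $c_0>0$ with $\ell>c_0|\zeta|$ on $Z(K)\setminus\{0\}$. Choose $C_2\ge0$ such that $k(k+2)\le c_02^k+C_2$ for all $k\ge0$. Set

$$C_3=C_2+4,\qquad\lambda=4^aC_3,\qquad M_k=\exp(\lambda\tau2^{ka}).$$

Let $Z_0=Z(K)\cap\{|\zeta|\le2^{n+1}\}$, and let $Z_k=Z_0\cap\{|\zeta|\ge2^k\}$ for $1\le k\le n$. We claim that some unit vector $\zeta_0\in Z(K)$ satisfies

$$|f(\zeta_0)|\le e^{-\tau}\max_{Z_0}|f|+\sum_{k=1}^nM_k\max_{Z_k}|f_k|,\qquad f=f_1+\dots+f_n,\tag{14}$$

for all entire functions $f_1,\dots,f_n$.

*Step 1: the claim implies the lemma.* By the Hahn–Banach and Riesz theorems, there are measures $\nu_k$ on $Z_k$ with $\|\nu_0\|\le e^{-\tau}$, with $\|\nu_k\|\le M_k$ for $k\ge1$, and with

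$$f(\zeta_0)=\int f\,d\nu_0+\sum_{k=1}^n\int f_k\,d\nu_k.$$

Take one $f_k$ equal to $e^{-\zeta\cdot x}$ and the others zero. This gives

$$v(x):=e^{-\zeta_0\cdot x}-\int e^{-\zeta\cdot x}d\nu_0=\int e^{-\zeta\cdot x}d\nu_k,\qquad1\le k\le n.$$

The function $v$ is harmonic, and (12) and (13) follow from (6).

*Step 2: psh functions on shells.* Suppose the claim is false. For each unit $\zeta_0\in Z(K)$, some tuple $(f_k)$ can then be normalized so that the left side of (14) exceeds $1$ and the right side is less than $1$. By compactness, there are finitely many tuples and an open conic neighborhood $W\subset\{\ell>c_0|\zeta|\}$ of $Z(K)\setminus\{0\}$ with these properties:

* At each unit vector of $W$, some tuple satisfies $|f|>1$.
* On $W\cap\{|\zeta|\le2^{n+1}\}$, every tuple satisfies $|f|<e^\tau$, and $|f_k|<1/M_k$ where $|\zeta|\ge2^k$.

For each tuple put $g_k=f_{k+1}+\dots+f_n$, so that $g_0=f$ and $g_n=0$. Let $I_0=(0,4]$, and let $I_k=[2^k,2^{k+2}]$ for $1\le k<n$. For $0\le k<n$, define the psh functions

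$$\varphi_k=\log|g_k|+2k\log_2|\zeta|-k(k+2)-\ell(\zeta)-C_2-\tau-2.$$

If $\zeta\in W$ and $|\zeta|\in I_k$, then $|g_k|\le e^\tau+\sum_{j=1}^kM_j^{-1}\le e^{\tau+1}$. By the choice of $C_2$,

$$\varphi_k\le\log|g_k|-\tau-2\le-1.\tag{15}$$

*Step 3: gluing.* For $\zeta\in W$, define

$$\psi(\zeta)=|\zeta|^a\sup\ \sigma^{-a}\varphi_k\big(\sigma\zeta/|\zeta|\big),$$

where the supremum is over the tuples, over $0\le k<n$ and over $\sigma\in I_k$. The choice $k=0$, $\sigma=1$ gives $\psi\ge-C_3\tau|\zeta|^a$. By (15), values with $\sigma^a<1/(C_3\tau)$ can therefore be discarded. The supremum is then a maximum over a compact set, so $\psi$ is continuous, negative and homogeneous of degree $a$.

At a maximizing point $\sigma\zeta/|\zeta|$, (15) gives

$$\log|g_k|\ge2-C_3\tau\sigma^a\ge2-\lambda\tau2^{ka}.$$

Hence $|g_k|>2/M_k$ there. We show that $\sigma$ is not an endpoint of $I_k$.

* If $\sigma=2^{k+2}$, then $|g_{k+1}|\ge|g_k|-1/M_{k+1}>|g_k|/2$. In particular $k+1<n$. Also $\sigma\in I_{k+1}$ and $\varphi_{k+1}-\varphi_k>1-\log2>0$, contrary to maximality.
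* If $k\ge1$ and $\sigma=2^k$, then $|g_{k-1}|>|g_k|/2$. Also $\sigma\in I_{k-1}$ and $\varphi_{k-1}-\varphi_k>1-\log2>0$, again a contradiction.

Thus, with $t=\sigma/|\zeta|$ fixed, the psh function $t^{-a}\varphi_k(t\,\cdot)$ lies below $\psi$ near $\zeta$ and equals it at $\zeta$. So $\psi$ satisfies the local submean inequality on complex lines and is psh. This makes $a$ admissible, contrary to $a>a(K)$. $\square$

The functions of Lemma 4.1 need not be small on $\partial K$, which may contain part of $\Gamma_1$. A Kelvin transformation removes this difficulty.

**Theorem 4.2.** *Let $\Omega$ be any bounded convex domain. For $0\le s<m$ and $\mu>\kappa(m-s)$,*

$$\mathcal E_{s,m}(\delta)\ge(\log1/\delta)^{-\mu}$$

*for all sufficiently small $\delta$. Consequently,* (4) *holds under* (A) *or* (B).

*Proof.* Suppose first that $\kappa<1$. Choose $p\in\Gamma\setminus\Gamma_1$ and $a>a(K_p)$ with $(1-1/a)(m-s)<\mu$. Take $p=0$ and $K=K_p$, and define

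$$T(x)=\frac{x+|x|^2\omega}{|x+\omega|^2}.$$

This map is the composition of the unit inversion, translation by $\omega$, and the unit inversion. Its pole $-\omega$ lies outside $K\supset\overline\Omega$. For $x\in\overline\Omega$ we have $T(x)\in K$ and $\operatorname{dist}(T(x),\partial K)\ge c|x|^2$. On $\Gamma_1$ this distance is therefore at least some $c_2>0$.

Let $n$ be the least integer with $2^{na}\ge\log(1/\delta)$. Apply Lemma 4.1 with $\tau=n^2$, and set

$$R=4c_2^{-1}\lambda n^22^{n(a-1)}=(\log1/\delta)^{1-1/a+o(1)}.$$

By two Kelvin transformations, the functions

$$y(x)=|x+\omega|^{2-d}v(RT(x)),\qquad y_0(x)=|x+\omega|^{2-d}e^{-R\zeta_0\cdot T(x)}$$

are harmonic near $\overline\Omega$. Inequality (13) with $k=n$ gives

$$|y|+|\nabla y|\le C2^nR\exp(-n^22^{na})\quad\text{on }\Gamma_1.\tag{16}$$

For large $R$ we have $|\nabla y_0|\ge cR|y_0|$ and $|\partial^\alpha y_0|\le C_\alpha R^{|\alpha|}|y_0|$. Also $\|y_0\|_{0,\Omega}\ge cR^{-d/2}$, because $|y_0|\ge c$ on $\Omega\cap B_{1/R}$. By (12), every fixed $C^j(\overline\Omega)$ norm of $y-y_0$ tends to zero faster than any power of $1/R$. Hence

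$$\|y\|_{0,\Omega}\ge cR^{-d/2},\qquad\|y\|_{1,\Omega}\ge cR\|y\|_{0,\Omega},\qquad\|y\|_{j,\Omega}\le C_jR^j\|y\|_{0,\Omega}\tag{17}$$

for all integers $j\ge0$.

Interpolation now shows that $\|y\|_{\sigma,\Omega}$ is comparable to $R^\sigma\|y\|_{0,\Omega}$ for each $\sigma\ge0$. For the lower bound, interpolate $H^1$ between $H^\sigma$ and $H^2$ if $\sigma<1$, and between $L^2$ and $H^\sigma$ if $\sigma>1$.

By (16) and (17), the function $y/\|y\|_{m,\Omega}$ has Cauchy data of norm at most $\exp(-2^{na})\le\delta$ when $\delta$ is small. Its $H^s$ norm is at least $cR^{s-m}$. Its real or imaginary part gives the assertion.

If $\kappa=1$, take any $p\in\Gamma\setminus\Gamma_1$ and any unit $\zeta_0\in Z(K_p)$. The same argument applies to $y=y_0$ with $R=C\log(1/\delta)$. $\square$

The same tools settle the corresponding question on unbounded cones.

**Theorem 4.3.** *Let $K$ be a cone.*

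(i) *If $\rho>1/\kappa(K)$, every bounded harmonic function in $\operatorname{int}K$ that satisfies $|v(x)|\le Ce^{-c|x|^\rho}$ on a nonempty open subcone vanishes identically.*

(ii) *If $0<\rho<1/\kappa(K)$, there is a nonzero harmonic function in $\operatorname{int}K$ with $|v(x)|\le C\exp(-\operatorname{dist}(x,\partial K)^\rho)$.*

*Proof.* (i) Assume $|v|\le1$. Fix $x\in\operatorname{int}K$ and $\rho_1\in(1/\kappa(K),\rho)$, and let $Q$ be the set of Theorem 3.1 for $\rho_1$. By (10), $|v(x+Rw)|\le\exp(-cR^\rho)$ for $w\in Q$ and large $R$. Theorem 3.1 with $t=\operatorname{dist}(x,\partial K)/R$ gives

$$|v(x)|\le CR^{3d+1}\exp(-cR^{\rho-\rho_1}).$$

Let $R\to\infty$.

(ii) If $\kappa(K)=1$, take $\operatorname{Re}e^{-\zeta_0\cdot x}$ with $\zeta_0\in Z(K)\setminus\{0\}$. Otherwise choose $a>a(K)$ with $a/(a-1)>\rho$, and let $v_n$ be given by Lemma 4.1 with $\tau=1$.

By (12), $|v_n|\le2$ in $K$, and $\operatorname{Re}v_n\ge1/2$ at a fixed interior point near the vertex. A subsequence of $\operatorname{Re}v_n$ thus converges locally uniformly to a nonzero bounded harmonic function $v$. This function satisfies (13) with $\alpha=0$ for every $k\ge1$. For large $r=\operatorname{dist}(x,\partial K)$, take the largest $k$ with $4\lambda2^{k(a-1)}\le r$. This gives $|v(x)|\le\exp(-cr^{a/(a-1)})$. $\square$

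## 5. Convergence rate of the regularized control problem

Let $\mathcal H$ be the space of harmonic extensions of functions in $L^2(\Gamma)$. In a Lipschitz domain these satisfy $\|y\|_{1/2,\Omega}\le C\|y\|_{0,\Gamma}$ [12].

Let $U_{ad}\subset L^2(\Gamma_2)$ be closed and convex. Suppose that the exact solution $\bar y\in\mathcal H$ has Cauchy data $g_D=\bar y|_{\Gamma_1}$ and $g_N$, and that

$$\|\bar y\|_{0,\Gamma}\le1,\qquad\bar y|_{\Gamma_2}\in U_{ad},\qquad\|g_D^\delta-g_D\|_{0,\Gamma_1}+\|g_N^\delta-g_N\|_{0,\Gamma_1}\le\delta.\tag{18}$$

We minimize (2), with $g_D^\delta$ in place of $g_D$, over all $y\in\mathcal H$ that have $u=y|_{\Gamma_2}\in U_{ad}$ and Cauchy data $(y|_{\Gamma_1},g_N^\delta)$. This is the control problem of [5] for the Laplace equation, with the state equation read in $\mathcal H$. In this form it requires no regularity theory for the mixed boundary value problem.

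**Theorem 5.1.** *Assume* (A) *or* (B), *and* (18). *The control problem has a unique solution $y^\epsilon$ for each $\epsilon>0$. If $\delta^2\le\epsilon\le1/4$, then*

$$\|y^\epsilon-\bar y\|_{0,\Omega}\le C_\mu(\log1/\epsilon)^{-\mu}\qquad\forall\,\mu<\kappa/2.$$

*If $U_{ad}=L^2(\Gamma_2)$ and $\mu>\kappa/2$, no reconstruction method has $L^2(\Omega)$ error $O((\log1/\delta)^{-\mu})$ uniformly under* (18).

*Proof.* Let $z\in H^1(\Omega)$ be the variational solution of $\Delta z=0$ with $z=0$ on $\Gamma_2$ and $\partial_nz=g_N^\delta-g_N$ on $\Gamma_1$. Then $\|z\|_{0,\Gamma}\le C\delta$, and $\bar y+z$ is feasible. By (5), the feasible set is closed and convex in $L^2(\Gamma)$. The functional is continuous and strongly convex there, so it has a unique minimizer.

Comparison with $\bar y+z$ gives

$$\|y^\epsilon-g_D^\delta\|_{0,\Gamma_1}^2+\epsilon\|y^\epsilon\|_{0,\Gamma_2}^2\le C\delta^2+\epsilon\le C\epsilon.$$

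Hence $y^\epsilon-\bar y$ is bounded in $H^{1/2}(\Omega)$ and has Cauchy data of norm at most $C\sqrt\epsilon$. Theorem 3.3 with $s=0$ and $m=1/2$ gives the upper bound.

For the lower bound, take the functions $y$ from the proof of Theorem 4.2. The trace inequality and (17) give

$$\|y\|_{0,\Gamma}^2\le C\|y\|_{0,\Omega}\|y\|_{1,\Omega}\le CR\|y\|_{0,\Omega}^2.$$

Divide $y$ by a large multiple of $R^{1/2}\|y\|_{0,\Omega}$ and take its real or imaginary part. For small $\delta$, we obtain $\tilde y$ with $\|\tilde y\|_{0,\Gamma}\le1$, Cauchy data of norm at most $\delta$, and $\|\tilde y\|_{0,\Omega}\ge cR^{-1/2}$. Both $\tilde y$ and $-\tilde y$ are compatible with zero measured data, so every method errs by at least $cR^{-1/2}$ on one of them. Finally, $R\le(\log1/\delta)^{\kappa+\eta}$ can be arranged for any $\eta>0$. $\square$

**Remark 1.** Every choice $\epsilon=\delta^\theta$ with $0<\theta\le2$ thus attains the optimal global exponent $\kappa/2$, up to an arbitrarily small loss. The choice requires no knowledge of $\kappa$.

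## 6. Examples

We first record cases in which the bounds of Lemma 2.2 coincide.

**Example 6.1.** Suppose that $K$ is invariant under $x\mapsto2(x\cdot\omega)\omega-x$. If $\gamma$ is the largest angle between $\omega$ and a vector of $K^*$, then $K^*$ contains two vectors at angle $2\gamma$. Hence $\kappa(K)=1-2\gamma/\pi$.

A wedge or circular cone of opening $\theta$ therefore has $\kappa(K)=\theta/\pi$, and a half-space has $\kappa(K)=1$. The test geometry of [5], a square with one unobserved side, has $\kappa=1$. A vertex of the regular octahedron has $\kappa(K)=\pi^{-1}\arccos(1/3)=0.3918\ldots$, although all its dihedral angles are obtuse.

For the octant, Lemma 2.2 gives the bounds $\pi^{-1}\arccos(1/3)$ and $1/2$. Neither is attained.

**Theorem 6.2.** *The constant $\kappa_\square=\kappa([0,\infty)^3)$ satisfies*

$$\frac1\pi\arccos\frac13<\kappa_\square\le\frac{19}{39}.$$

*Proof. Lower bound.* Put $\omega=(1,1,1)/\sqrt3$, $z=\zeta\cdot\omega$, $\gamma=\arccos(1/\sqrt3)$ and $a_0=\pi/(2\gamma)$. By the proof of Lemma 2.2, $\operatorname{Re}z^{a_0}\ge0$ on $Z(K)\setminus\{0\}$. Equality holds only at the positive multiples, permutations and conjugates of $(1,i/\sqrt2,i/\sqrt2)$. At this point $z=e^{i\gamma}$ and

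$$-\operatorname{Re}\big(\zeta_1\zeta_2\zeta_3z^{a_0-3}\big)=\tfrac12\sin3\gamma>0.$$

For small $\eta>0$, the pluriharmonic function $-\operatorname{Re}(z^a-\eta\zeta_1\zeta_2\zeta_3z^{a-3})$ is therefore negative on $Z(K)\setminus\{0\}$ when $a=a_0$. By compactness it remains negative for slightly larger $a$. Thus $a(K)>a_0$.

*Upper bound.* We show that $a=39/20$ is not admissible. Suppose that it is, and put $\beta=a/2=0.975$. Let

$$\Pi=\{x\in\mathbb R^3:x_1+x_2+x_3=0\},\qquad\mathcal D=\{w\in\Pi+i\Pi:\ w_j\notin(-\infty,0],\ j=1,2,3\}.$$

The principal square roots of the coordinates map $\mathcal D$ holomorphically into $Z(K)\setminus\{0\}$. Let $U$ be the average of $-\psi(\sqrt{w_1},\sqrt{w_2},\sqrt{w_3})$ over permutations and complex conjugation. Then $U$ is positive, continuous, plurisuperharmonic, homogeneous of degree $\beta$, and invariant under these symmetries. Set

$$\xi=(1,1,-2),\qquad M=\min\{U(x+i\xi):x\in\Pi,\ |x|_\infty\le18\}>0.$$

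We obtain a contradiction by following two families of complex lines.

First let $x\in\Pi$ satisfy $x_1,x_2\ge6$ and $|x|_\infty\le30$. The points

$$w=x+i\xi+z(1,-1,0),\qquad|\operatorname{Re}z|<6,\quad|\operatorname{Im}z|\le3,$$

belong to $\mathcal D$, because $\operatorname{Re}w_1,\operatorname{Re}w_2>0$ and $\operatorname{Im}w_3=-2$. On the sides $\operatorname{Im}z=\pm3$, the imaginary part of $\bar w/2$ is a permutation of $\xi$, and its real part has maximum norm at most $18$. Hence $U(w)\ge2^\beta M$ on these sides.

By comparison with a half-strip, each vertical side of the rectangle has harmonic measure at most $\frac2\pi\arctan(1/\sinh\pi)<0.06$ at $z=0$. Since $U>0$, we conclude that

$$U(x+i\xi)\ge0.88\cdot2^\beta M\qquad\text{if }x\in\Pi,\ x_1,x_2\ge6,\ |x|_\infty\le30.\tag{19}$$

Next let $x$ attain the minimum $M$. The function $F(z)=U(x+z\xi)$ is positive and superharmonic for $\operatorname{Im}z>0$. On the ray $z=18+(6+i)t$ we have

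$$x+z\xi=t(x'+i\xi),\qquad x'=(x+18\xi)/t+6\xi.$$

For $t\ge3$, the point $x'$ satisfies the conditions in (19). Therefore $F\ge0.88\cdot2^\beta Mt^\beta$ on that part of the ray.

Write $z=18-re^{-i\theta}$ in the sector $0<\theta<\Theta:=\pi-\arctan(1/6)$, and consider the harmonic function

$$H(z)=\Big(\frac r{\sqrt{37}}\Big)^\beta\frac{\sin\beta\theta}{\sin\beta\Theta}-\frac{3\theta}\Theta.$$

It vanishes for $\theta=0$. On the ray it equals $t^\beta-3$, which is negative for $t\le3$. Since $\beta<\pi/\Theta$, the Phragmén–Lindelöf principle gives $F\ge0.88\cdot2^\beta MH$ in the sector.

At $z=i$ we have $r=\sqrt{325}$ and $\theta=\arctan(1/18)$. The first term of $H(i)$ exceeds $0.657$, and $3\theta/\Theta<0.056$. Since $2^\beta>1.96$,

$$M=F(i)\ge0.88\cdot1.96\cdot0.6\,M>M,$$

a contradiction. Hence $a(K)\le39/20$. $\square$

**Example 6.3.** Let $\Omega$ be a cube, and let $\Gamma_1$ be the union of between one and five faces. Then (4) and Theorem 5.1 hold with the following exponents.

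| Unobserved faces | $\kappa$ |
|---|---|
| No two share an edge | $1$ |
| Two share an edge, but no three share a vertex | $1/2$ |
| Three share a vertex | $\kappa_\square\in(0.391,\,0.488)$ |

Since $39/19>2.05$, Theorem 4.3 also gives a nonzero harmonic function in $(0,\infty)^3$ with

$$|v(x)|\le C\exp\big(-\min(x_1,x_2,x_3)^{2.05}\big).$$

By the same theorem, no order of decay above $2$ is possible in a planar quadrant or in any wedge containing the octant.

## REFERENCES

[1] G. Alessandrini, L. Rondi, E. Rosset and S. Vessella, The stability for the Cauchy problem for elliptic equations, *Inverse Problems*, 25 (2009), 123004.

[2] L. Bourgeois, About stability and regularization of ill-posed elliptic Cauchy problems: the case of $C^{1,1}$ domains, *M2AN Math. Model. Numer. Anal.*, 44 (2010), 715–735.

[3] L. Bourgeois and J. Dardé, About stability and regularization of ill-posed elliptic Cauchy problems: the case of Lipschitz domains, *Appl. Anal.*, 89 (2010), 1745–1768.

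[4] E. Burman, M. Nechita and L. Oksanen, Optimal approximation of unique continuation, arXiv:2311.07440.

[5] L. Chang, W. Gong, G. Sun and N. Yan, PDE-constrained optimal control approach for the approximation of an inverse Cauchy problem, *Inverse Probl. Imaging*, 9 (2015), 791–814.

[6] M. Choulli, New global logarithmic stability of the Cauchy problem for elliptic equations, arXiv:1903.01136.

[7] L. Ehrenpreis, *Fourier Analysis in Several Complex Variables*, Wiley-Interscience, New York, 1970.

[8] M. A. Evgrafov and I. A. Chegis, Extension of the Phragmén–Lindelöf theorem on analytic functions to harmonic functions in space (Russian), *Dokl. Akad. Nauk SSSR*, 134 (1960), 259–262.

[9] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[10] L. Hörmander, On the existence of real analytic solutions of partial differential equations with constant coefficients, *Invent. Math.*, 21 (1973), 151–182.

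[11] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd edition, North-Holland, Amsterdam, 1990.

[12] D. Jerison and C. E. Kenig, The inhomogeneous Dirichlet problem in Lipschitz domains, *J. Funct. Anal.*, 130 (1995), 161–219.

[13] H. Koch, A. Rüland and M. Salo, On instability mechanisms for inverse problems, arXiv:2012.01855.

[14] J. Korevaar and J. L. H. Meyers, Logarithmic convexity for supremum norms of harmonic functions, *Bull. London Math. Soc.*, 26 (1994), 353–362.

[15] K.-D. Phung, Remarques sur l'observabilité pour l'équation de Laplace, *ESAIM Control Optim. Calc. Var.*, 9 (2003), 621–635.

[16] Sh. Yarmukhamedov, A Carleman function and the Cauchy problem for the Laplace equation, *Siberian Math. J.*, 45 (2004), 580–595.
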